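\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Killed Bessel Process with Constant Drift: Kepler Orbits and the Lifetime of a Two-Queue Polling Server}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the time until the first malfunction of a polling server that can fail, with probability $p$, each time it completes a cycle. The system is stable and starts empty. It has two exhaustively served queues, Poisson arrivals, nonzero switchover times and service times with densities, and it satisfies a Cram\'er-type moment condition. For $p$ above an explicit threshold, we prove that the probability of no malfunction up to time $T$ is asymptotic to $CT^{-5/6}\exp(-\gamma T-cT^{1/3})$. The constants $\gamma$ and $c$ are explicit, and $\gamma$ depends neither on $p$ nor on the switchover times. Conditionally on this event, the workload rises to order $T^{2/3}$ and returns along a radial Kepler orbit. The rescaled cycle count converges to the solution of Kepler's equation, and the total number of cycles is asymptotically normal. These results hold at a fixed load. We obtain the same type of tail and the same limit shape for the Bessel process with constant negative drift and index $\nu>-1/2$, started at zero and killed at rate $q/x$ with $q$ above a threshold.

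\bigskip
\noindent\textbf{Key words.} Bessel process, Coulomb potential, Polling system, Server malfunction, Stretched exponential, Limit shape, Parabolic implosion.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60K25, 60J60, 60F10, 60J80.

\section{Introduction}

The Bessel process with constant drift entered queueing theory through \citet{CPR}, as the heavy-traffic limit of the unfinished work in a two-queue polling system with switchover times. Its drift has a term proportional to $1/x$ because a server facing workload $x$ switches at a rate proportional to $1/x$. \citet{Lin} found its spectral representation, which is that of a Coulomb Hamiltonian. For a stable polling system the Coulomb force is attractive. Recently, \citet{Pap} introduced a fractional version of the process and interpreted it as a polling system whose server malfunctions.

The malfunctions in that model are independent of what the server does. Suppose instead that they are caused by switching, as when a machine jams during a changeover. The failure rate is then proportional to $1/x$, so a large backlog protects the server. In spectral terms, malfunctions lower the Coulomb charge and can reverse its sign. We ask how likely such a server is to last for a long time, and what the system looks like when it does.

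We answer this for the diffusion and, as our main result, for the polling system itself at a fixed load. We assume two queues, Poisson arrivals, an empty initial state and conditions (A1)--(A3) of Section~\ref{queue}. Let $p$ be the probability of a malfunction per cycle and $\zeta$ the time of the first one. As $p$ increases, the exponential decay rate of $\P(\zeta>T)$ increases only until $p$ reaches an explicit value $p_c$. It then stays at the decay rate $\gamma$ of the busy period of the system without switchover times. For $p_c<p<1$, Theorem~\ref{main} gives
\[
\P(\zeta>T)\sim C_*\,T^{-5/6}\exp\Big(-\gamma T-\tfrac32(2\pi g)^{2/3}T^{1/3}\Big),
\]
where $g>0$ is explicit and $C_*>0$ is defined through a limit. A surviving server completes only of order $T^{1/3}$ cycles. Its workload, on the scale $T^{2/3}$, follows the cycloid that describes a body thrown vertically from a centre of gravitational attraction. The cycle count plays the part of the eccentric anomaly.

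Several ingredients have a long history. The branching structure of polling systems is due to \citet{Res}, and we use its workload form \citep{BIKM}. Other rare events in polling were studied by \citet{Vat}, who found power tails for busy periods in a random environment, and by \citet{FM}. For the diffusion, the term $T^{1/3}$ comes from the tunnelling factor of \citet{Gam}; see \citet{Yaf} for the low-energy theory of slowly decreasing repulsive potentials. Our tail formula for the diffusion is a short consequence of Linetsky's representation.

The closest results we know concern uniform plane trees with $n$ vertices, penalized exponentially by their height. Their partition function contains a factor $n^{-5/6}e^{-cn^{1/3}}$ \citep{Gut,DU}. \citet{ACMU} proved a central limit theorem for the height, showed that the width has order $n^{2/3}$, and conjectured a law of large numbers for the width. The exact asymptotics in these works use closed formulas, available because the map being iterated is linear fractional. The map arising in polling has no such formula. We analyse its iterates by the method of parabolic implosion \citep{Lav,Dou,Shi}, and prove the estimates that we need. Complex iteration near a parabolic point was also used, for heights of trees, by \citet{FO}. To our knowledge, neither the stretched exponential nor the limit shape has been obtained for a polling system.

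Section~\ref{bessel} collects the required facts about the Bessel process. Section~\ref{killed} treats the killed process and contains the lemma that identifies the Kepler orbit. Section~\ref{queue} treats the polling system. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the supremum norm on $[0,1]$.

\section{Bessel process}\label{bessel}

Let $\nu>-1/2$, which is the range that arises in polling. Let $\P^\mu$ be the law of the nonnegative solution of
\[
dX(t)=\Big(\frac{\nu+\frac12}{X(t)}+\mu\Big)dt+dB(t),\qquad X(0)=0 .
\]
Put $\beta=-\mu(\nu+\frac12)$ and $J(t)=\int_0^t ds/X(s)<\infty$. Under $\P^0$ we have $X=B+(\nu+\frac12)J$. Hence Girsanov's theorem gives, on events up to time $t$,
\begin{equation}\label{girsanov}
\frac{d\P^\mu}{d\P^0}=\exp\Big(\mu X(t)+\beta J(t)-\frac{\mu^2t}{2}\Big).
\end{equation}

For $g>0$ and $k\ge0$, let $\Psi_k(x)=x^{\nu+1/2}\big(1+\frac{2g}{2\nu+1}x+\cdots\big)$ be the Frobenius solution of
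\[
\Psi_k''=\Big(\frac{\nu^2-\frac14}{x^2}+\frac{2g}{x}-k^2\Big)\Psi_k .
\]
For $k>0$ it is a multiple of the Whittaker function $M_{-ig/k,\nu}(-2ikx)$, while
\begin{equation}\label{psi0}
\Psi_0(x)=x^{\nu+1/2}\sum_{j=0}^\infty\frac{\Gamma(2\nu+1)(2gx)^j}{j!\,\Gamma(2\nu+1+j)} .
\end{equation}
For the positive drift $g/(\nu+\frac12)$, the spectral representation in \citet[Proposition~1]{Lin} has no discrete part. By \eqref{girsanov}, it reads
\begin{equation}\label{spectral}
\E^0\big[e^{-gJ(t)};X(t)\in dx\big]=x^{\nu+1/2}\int_0^\infty e^{-k^2t/2}\,\Psi_k(x)\,\mathfrak w(k)\,dk\;dx,
\end{equation}
where
\[
\mathfrak w(k)=\frac{(2k)^{2\nu+1}}{2\pi}\left|\frac{\Gamma(\frac12+\nu+ig/k)}{\Gamma(2\nu+1)}\right|^2e^{-\pi g/k}.
\]
The weight $\mathfrak w$ grows polynomially at infinity. By Stirling's formula,
\begin{equation}\label{gamow}
\mathfrak w(k)\sim\frac{2(2g)^{2\nu}}{\Gamma(2\nu+1)^2}\,k\,e^{-2\pi g/k},\qquad k\downarrow0 .
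\end{equation}

\section{Killed Bessel process}\label{killed}

Let $\mu<0$ and kill $X$ at rate $q/X$, so that its lifetime $\zeta$ satisfies $\P^\mu(\zeta>T\mid X)=e^{-qJ(T)}$. Put $g=q-\beta$. By \eqref{girsanov}, for any event $\mathcal B$ determined by the path up to time $T$,
\begin{equation}\label{fk}
\P^\mu(\zeta>T,\ \mathcal B)=e^{-\mu^2T/2}\,\E^0\big[e^{\mu X(T)-gJ(T)};\mathcal B\big].
\end{equation}
The Coulomb force is therefore repulsive exactly when $q>\beta$.

\subsection{Survival probability of the killed Bessel process}

\begin{theorem}\label{difftail}
Let $\nu>-1/2$, $\mu<0$ and $g=q-\beta>0$. As $T\to\infty$,
\[
\P^\mu(\zeta>T)\sim\sqrt{\frac{2\pi}{3}}\;\frac{4q\,(2\pi g)^{1/3}(2g)^{2\nu}e^{2g/|\mu|}}{\Gamma(2\nu+1)\,|\mu|^{2\nu+3}}\;T^{-5/6}\exp\Big(-\frac{\mu^2T}{2}-\frac32(2\pi g)^{2/3}T^{1/3}\Big).
\]
\end{theorem}

\begin{proof}
The ratio $f=\Psi_k/\Psi_0$ satisfies $f(0)=1$, $f'(0)=0$ and $f''+2(\Psi_0'/\Psi_0)f'+k^2f=0$. Since $\Psi_0'>0$, the function $f'^2+k^2f^2$ is nonincreasing. Thus $|\Psi_k|\le\Psi_0$. Dominated convergence and \eqref{psi0} show that, as $k\downarrow0$,
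\[
\int_0^\infty x^{\nu+1/2}e^{\mu x}\Psi_k(x)\,dx\to\frac{\Gamma(2\nu+1)}{|\mu|^{2\nu+2}}\sum_{j=0}^\infty\frac{2\nu+1+j}{j!}\Big(\frac{2g}{|\mu|}\Big)^j=\frac{2q\,\Gamma(2\nu+1)e^{2g/|\mu|}}{|\mu|^{2\nu+3}} .
\]
The limit also bounds the modulus of the integral for every $k$. Insert \eqref{spectral} into \eqref{fk}, and use Fubini's theorem and \eqref{gamow}. Values of $k$ bounded away from zero contribute $O(e^{-cT})$ to the $k$-integral. It remains to note that, by Laplace's method,
\[
\int_0^\infty k\,e^{-k^2T/2-2\pi g/k}\,dk\sim k_T\sqrt{\frac{2\pi}{3T}}\;e^{-3k_T^2T/2},\qquad k_T=(2\pi g/T)^{1/3}.\qedhere
\]
\end{proof}

\begin{remark}
The fractional process $X(E(t))$ of \citet{Pap}, where $E$ is the inverse of an independent standard $\alpha$-stable subordinator $D$, dies at time $D(\zeta)$. Since $\E e^{-xD(\zeta)}=\E e^{-x^\alpha\zeta}$, Karamata's theorem gives $\P(D(\zeta)>t)\sim t^{-\alpha}\,\E\zeta/\Gamma(1-\alpha)$. To first order, this tail sees only the mean of $\zeta$. For this reason we measure lifetimes in operating time.
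\end{remark}

\subsection{Limit shape of the surviving path}

For $s\in[0,1]$, let $u(s)\in[0,2\pi]$ be the solution of Kepler's equation $u-\sin u=2\pi s$. For $g>0$ define
\begin{equation}\label{orbit}
v_g(s)=R\,(1-\cos u(s)),\qquad R=\Big(\frac{g}{4\pi^2}\Big)^{1/3}.
\end{equation}
Direct calculation shows that $v=v_g$ satisfies
\begin{equation}\label{kepler}
v''=-\frac{g}{v^2},\qquad \int_0^s\frac{dt}{v(t)}=\frac{u(s)}{2\pi R},\qquad \int_0^1v'(t)^2dt=\frac gR=(2\pi g)^{2/3}.
\end{equation}
The following lemma will serve for both the diffusion and the queue.

\begin{lemma}\label{shape}
Let $Y$ be a L\'evy process with $\E Y(1)=0$, $\E Y(1)^2=1$ and $\E e^{c|Y(1)|}<\infty$ for some $c>0$. Put $y_T(s)=T^{-2/3}Y(Ts)$. For $g,r>0$ and $0<\delta_T\to0$, let
\[
\mathcal A_T=\Big\{\inf_{[0,1]}y_T>-\delta_T,\quad y_T(1)\le\delta_T,\quad\|y_T-v_g\|>r\Big\}.
\]
Then
\[
\limsup_{T\to\infty}T^{-1/3}\log\E\Big[\exp\Big(-gT^{1/3}\int_0^1\frac{ds}{y_T(s)+\delta_T}\Big);\mathcal A_T\Big]\le-\frac32(2\pi g)^{2/3}-\frac{r^2}{8}.
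\]
\end{lemma}

\begin{proof}
Write $v=v_g$. Let $f$ be the continuous function that equals $v'$ on $[a,1-a]$ and is constant on the two remaining intervals. Take $a>0$ so small that $\|\int_0^\cdot f-v\|\le r/2$. On $[a,1-a]$ use $1/x\ge2/v-x/v^2$ and $f'=-g/v^2$, and integrate by parts. On $\mathcal A_T$ this gives
\begin{equation}\label{tangent}
g\int_0^1\frac{ds}{y_T+\delta_T}\ge2g\int_a^{1-a}\frac{ds}{v}-\int_0^1f\,dy_T-O(\delta_T).
\end{equation}

Let $M_f(s)$ be $\exp(T^{1/3}\int_0^sf\,dy_T)$ divided by its mean. This is a martingale. Since $\log\E e^{xY(1)}=x^2/2+O(|x|^3)$, the logarithm of that mean is $\frac12T^{1/3}\int_0^sf^2+O(1)$. Under $d\mathbb Q=M_f(1)\,d\P$, the processes
\[
\frac{M_{f\pm r/2}(s)}{M_f(s)}=\exp\Big(T^{1/3}\Big[\pm\frac r2\Big(y_T(s)-\int_0^sf\Big)-\frac{r^2s}{8}\Big]+O(1)\Big)
\]
are martingales with mean one. Doob's inequality yields $\mathbb Q(\|y_T-v\|>r)\le Ce^{-r^2T^{1/3}/8}$. By \eqref{tangent}, the upper limit in the lemma is at most
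\[
-2g\int_a^{1-a}\frac{ds}{v}+\frac12\int_0^1f^2\,ds-\frac{r^2}{8}.
\]
Let $a\downarrow0$ and use \eqref{kepler}.
\end{proof}

\begin{theorem}
Under the assumptions of Theorem~\ref{difftail}, conditionally on $\zeta>T$, we have $\|T^{-2/3}X(T\cdot)-v_g\|\to0$ in probability as $T\to\infty$.
\end{theorem}

\begin{proof}
Paths with $\max\{J(T),X(T)\}>\sqrt T$ contribute at most $e^{-c\sqrt T}$ to the expectation in \eqref{fk}. By Theorem~\ref{difftail}, they are negligible. Take $Y=B$ and $\delta_T=(\nu+2)T^{-1/6}$. On the remaining paths,
\[
0\le T^{-2/3}X(Ts)-y_T(s)\le(\nu+\tfrac12)T^{-1/6},\qquad 0\le s\le1 .
\]
Hence $\inf y_T>-\delta_T$, $y_T(1)\le\delta_T$ and $J(T)\ge T^{1/3}\int_0^1ds/(y_T+\delta_T)$. The claim follows by comparing Lemma~\ref{shape} with Theorem~\ref{difftail}.
\end{proof}

\section{Application to queueing theory}\label{queue}

A heavy-traffic limit gives no control of exponentially rare events at a fixed load, so we now work with the queue directly.

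Queue $l\in\{1,2\}$ receives a Poisson stream of rate $\lambda_l>0$, with service times distributed as $\eta_l$. A switchover to queue $l$ takes a time distributed as $s_l\ge0$. All these variables are independent. A \emph{stage} is a switchover to a queue, followed by service of that queue until it is empty. A \emph{cycle} is a stage for queue 1 followed by a stage for queue 2. The system starts empty at the beginning of a cycle, and the server keeps cycling when there is no work.

Let $U(t)$ be the total unfinished work, $T_n$ the end of the $n$th cycle, and $N(t)$ the number of cycles completed by time $t$. At the end of each cycle, as it is about to switch back, the server malfunctions with probability $p\in(0,1)$. The time of the first malfunction is thus $\zeta=T_M$, where $M$ is independent of the system and $\P(M=n)=p(1-p)^{n-1}$.

Put $a_l(\phi)=\lambda_l(\E e^{\phi\eta_l}-1)$ and $\psi(\phi)=a_1(\phi)+a_2(\phi)-\phi$. Throughout this section we assume:
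\begin{itemize}
\item[(A1)] $\rho=\lambda_1\E\eta_1+\lambda_2\E\eta_2<1$ and $\E(s_1+s_2)>0$;
\item[(A2)] $\eta_1$ and $\eta_2$ have densities;
\item[(A3)] $\psi'(\theta)=0$ for some $\theta>0$, and $\eta_1,\eta_2,s_1,s_2$ have finite exponential moments of some order greater than $\theta$.
\end{itemize}
Given (A1) and (A2), condition (A3) holds, for example, if the four variables are bounded. Define
\[
\gamma=-\psi(\theta),\quad\sigma^2=\psi''(\theta),\quad\hat\rho_l=a_l'(\theta),\quad\kappa=\hat\rho_1\hat\rho_2,\quad K=\frac{2\pi^2\kappa^2}{\sigma^2},\quad S=\E e^{\theta(s_1+s_2)}.
\]
Then $\gamma>0$, $\hat\rho_1+\hat\rho_2=1$ and $S>1$.

\subsection{Duration of $n$ cycles}

We first find the asymptotics of $\P(T_n>T)$ for $T$ of order $n^3$.

The time $\tau_l(x)$ needed to empty queue $l$ from work $x$ is a subordinator in $x$. Write $\E e^{w\tau_l(x)}=e^{xQ_l(w)}$. By the classical busy-period formula, $Q_l$ is the inverse of $\phi\mapsto\phi-a_l(\phi)$ on the interval where $a_l'<1$. This interval contains a neighbourhood of $\theta$. Hence $Q_l$ is analytic on a left half-plane containing $\theta-a_l(\theta)$, and $Q_l(w)-a_l(Q_l(w))=w$ there. For small $\delta_0>0$ we may therefore define, on $\mathcal D=\{(w,\phi):\Re w<\gamma+\delta_0,\ \Re\phi<\theta+\delta_0\}$, the analytic functions
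\[
\chi=Q_2(w+a_1(\phi)),\qquad F=F_w(\phi)=Q_1(w+a_2(\chi)),\qquad G_w(\phi)=\E e^{Fs_1+\chi s_2}.
\]
They satisfy
\begin{equation}\label{ident}
\chi=w+a_1(\phi)+a_2(\chi),\qquad F=w+a_1(F)+a_2(\chi).
\end{equation}
For real arguments they are increasing and convex. For complex arguments, $\Re\chi$, $\Re F$ and $|G|$ are at most their values at $(\Re w,\Re\phi)$. In particular, $G$ is bounded on $\mathcal D$.

At the start of a cycle all the work is in queue 1. Conditioning backwards through the two stages and using \eqref{ident}, we obtain, with $T_0=0$,
\[
\E\big[e^{w(T_{n+1}-T_n)+\phi U(T_{n+1})}\,\big|\,U(T_n)=x\big]=G_w(\phi)\,e^{xF_w(\phi)}.
\]
Put $\phi_0=0$, $\phi_{k+1}=F_w(\phi_k)$ and
\[
\Pi_n(w)=S^{-n}\prod_{k=0}^{n-1}G_w(\phi_k).
\]
This function is defined and analytic on the open set of $w$ for which $(w,\phi_k)\in\mathcal D$ for all $k<n$. If this set contains a real point $w_*$, then it contains the half-plane $\Re w\le w_*$, and there
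\begin{equation}\label{mgf}
\E e^{wT_n}=S^n\,\Pi_n(w).
\end{equation}

We next put $F_w$ in normal form near $(w,\phi)=(\gamma,\theta)$. Introduce analytic coordinates $\eps$ and $z$ by
\[
\eps=\frac{\pi^2}{K}(w-\gamma),\qquad z^2=\frac{\pi^2}{K}(\psi(\phi)+\gamma),\qquad\frac{dz}{d\phi}(\theta)=\frac{\sigma^2}{2\kappa}.
\]
If $z^2+\eps=0$, then $w+\psi(\phi)=0$, and so $\chi=F=\phi$. At $(\gamma,\theta)$ we have $\partial_\phi\chi=\partial_\phi F=1$ and $\partial_wF=1/\kappa$. Consequently $F_w$ becomes
\begin{equation}\label{normal}
z\longmapsto z+(z^2+\eps)H(z,\eps),
\end{equation}
where $H$ is analytic and $H(0,0)=1$. Let $\omega=\sqrt\eps$ be the principal root. The function
\[
\Upsilon(z,\eps)=\frac1\omega\arctan\frac{\omega H}{1+zH}
\]
is even in $\omega$, and is analytic in $(z,\eps)$ near the origin. For a real constant $c_1$ and for $c_2=2\kappa\,\E(s_1+s_2)/\sigma^2>0$,
\begin{equation}\label{expand}
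\Upsilon=1+c_1z+O(|z|^2+|\eps|),\qquad\log(G/S)=c_2z+O(|z|^2+|\eps|).
\end{equation}
Let $z_k$ be the coordinate of $\phi_k$. By the addition formula for the cotangent, as long as $z_k$ is small the iteration \eqref{normal} can be written as
\begin{equation}\label{fatou}
z_k=-\omega\cot(\omega\Phi_k),\qquad\Phi_{k+1}=\Phi_k+\Upsilon(z_k,\eps).
\end{equation}
For $\eps=0$ the first formula is read as $z_k=-1/\Phi_k$. For $\eps>0$, the orbit thus needs about $\pi/\omega$ steps to pass $z=0$. The next two lemmas make this precise.

\begin{lemma}\label{bounds}
There are $L,\delta',C>0$ with the following property. Put $w_n=\gamma+K/(n+L)^2$ and $\ell_n=n^3/(2K)$. For all large $n$, the function $\Pi_n$ is defined on
\[
\Omega_n=\big\{w:\ \Re w\le\min\{\gamma+\delta',\ w_n+|\Im w|\}\big\},
\]
and there
\[
|\Pi_n(w)|\le\min\Big\{C^n,\ C\exp\big(C\sqrt{\ell_n|w-w_n|}\big)\Big\}.
\]
\end{lemma}

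\begin{proof}
The bound $C^n$ holds wherever $\Pi_n$ is defined, because $G$ is bounded.

\emph{Step 1: the first iterates.} The map $F_\gamma$ is increasing, convex and tangent to the identity at $\theta$. By \eqref{normal}, this fixed point is isolated. So for $\eps=0$ we have $\phi_k\uparrow\theta$. Then \eqref{fatou} gives first $\Phi_k\sim k$ and next $\Phi_k=k+O(\log k)$.

Take a large integer $L$, and then a small $\delta>0$. By continuity, for $|\eps|\le\delta$ the first $L$ iterates are defined and $|\Pi_L|$ is bounded above and away from zero. Moreover, $\Phi_L=\omega^{-1}\arctan(-\omega/z_L)$ satisfies $|\Phi_L-L|\le C\log L$. The constant here, and those in the estimates of $\Phi_k$ and $z_k$ below, do not depend on $L$.

\emph{Step 2: $\eps$ near the positive axis.} Let $m\ge n+L$ be real, and suppose that
\[
0\le\Re\eps-\pi^2/m^2\le|\Im\eps|,\qquad|\arg\eps|\le\pi/8 .
\]
Then $m^2\eps/\pi^2=1+x+iy$ with $0\le x\le|y|\le1$. Hence $|\omega|m\le C$, and $\Lambda=\pi/\omega$ satisfies $|\Lambda-m|\le C|\Im\Lambda|$.

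Let $d(t)=\operatorname{dist}(t,\Lambda\mathbb Z)$. For $t\in[0,m]$ and an integer $j\le0$ we have $|t-j\Lambda|\ge t$. For $j\ge1$ we have
\[
m-t\le|t-j\Lambda|+j|\Lambda-m|\le C|t-j\Lambda|.
\]
Therefore
\begin{equation}\label{dist}
c\min\{t,m-t\}\le d(t)\le t,\qquad0\le t\le m .
\end{equation}
In particular, $d(k)\ge cL$ and $|\omega|\le C/d(k)$ for $L\le k\le n$. We also use the elementary bound $|\sin(\omega t)/\omega|\ge c\,d(t)$, valid for all complex $t$. For $t\in[0,m]$ the reverse bound holds with another constant, since $|\omega t|\le C$.

We prove by induction that
\begin{equation}\label{boot}
|\Phi_k-k|\le\sqrt{d(k)},\qquad L\le k\le n .
\end{equation}
Step 1 gives this for $k=L$. Suppose that it holds for all indices $j$ with $L\le j<k$. Then $|z_j|\le C/d(j)\le C/L$, so \eqref{fatou} applies up to index $k$. The derivative of $-\omega\cot(\omega t)$ is $(\omega/\sin\omega t)^2$, and so
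\[
z_j=-\int_j^{j+1}\omega\cot(\omega t)\,dt+O\big(d(j)^{-3/2}\big).
\]
By \eqref{dist}, the errors have a bounded sum. A continuous branch of $\arg\sin(\omega t)$ has bounded oscillation on $[L,n]$. For real $\omega$ this is clear. For $\Im\omega>0$ it follows from $\sin\omega t=\frac i2e^{-i\omega t}(1-e^{2i\omega t})$, where the last factor has positive real part. The case $\Im\omega<0$ is symmetric. Summing over $j$ therefore gives
\begin{equation}\label{sumz}
\sum_{j=L}^{k-1}z_j=-\log\frac{d(k)}{d(L)}+O(1),\qquad\sum_{j=L}^{k-1}\big(|z_j|^2+|\eps|\big)=O(1).
\end{equation}
By \eqref{expand}, $|\Phi_k-k|\le C(\log L+\log d(k))$. Since $d(k)\ge cL$, this proves \eqref{boot} if $L$ is large. Now \eqref{expand} and \eqref{sumz} give, with constants that may depend on $L$ but not on $n$, $m$ or $\eps$,
\begin{equation}\label{power}
c\,d(n)^{-c_2}\le|\Pi_n(w)|\le C\,d(n)^{-c_2}.
\end{equation}
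In particular, $\Pi_n$ is uniformly bounded in this region.

\emph{Step 3: $|\eps|\le\delta$ and $\pi/8\le|\arg\eps|\le\pi/2$.} By symmetry, assume $\Im\omega>0$, so that $\Im\omega\ge|\omega|\sin(\pi/16)$. We claim that $\Im(\omega\Phi_k)\ge\frac12k\Im\omega$ for $k\ge L$. For $k=L$ this follows from Step 1. If it holds for $k$, then
\[
|z_k|\le|\omega|\coth\big(\Im(\omega\Phi_k)\big)\le C(|\omega|+1/k).
\]
For large $L$ and small $\delta$ this implies $|\Upsilon(z_k,\eps)-1|\le\frac12\sin(\pi/16)$, which gives the claim for $k+1$. By \eqref{expand}, $\log|\Pi_n|\le C(\log n+n|\omega|)$. If also $\Re w\ge w_n$, then $\ell_n|w-w_n|\ge cn^3|\omega|^2\ge cn$, and the required bound follows.

\emph{Step 4: $|\eps|\ge\delta$ and $\gamma\le\Re w\le\gamma+\delta'$.} We show that, for small $\delta'$, the map $F_w$ preserves the half-plane $\Re\phi\le\theta$. Otherwise there is a sequence of pairs $(w,\phi)$ with $|\eps|\ge\delta$, $\Re w\to\gamma$ and $\Re\phi\le\theta<\Re F$. By monotonicity, $\limsup\Re F\le\theta$ and $\limsup\Re\chi\le\theta$. Take real parts in the second identity of \eqref{ident}, and recall that $\theta=\gamma+a_1(\theta)+a_2(\theta)$. This shows that
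\[
\Re a_1(F)\to a_1(\theta),\qquad\Re a_2(\chi)\to a_2(\theta).
\]
The real parts of $F$ and $\chi$ must then tend to $\theta$. By (A2) and the Riemann--Lebesgue lemma, their imaginary parts tend to zero. Now \eqref{ident} gives $w\to\gamma$, a contradiction. So $\Pi_n$ is defined in this region. Here $\ell_n|w-w_n|\ge cn^3$, so the bound $C^n$ implies the other one.

Steps 2--4, with $m=n+L$, cover the part of $\Omega_n$ where $\Re w\ge w_n$. On the remaining part, $|\Pi_n(w)|\le\Pi_n(w_n)\le C$ by \eqref{mgf}.
\end{proof}

\begin{lemma}\label{limit}
The functions $\xi\mapsto\Pi_n(w_n+\xi/\ell_n)$ converge on $\{\Re\xi<|\Im\xi|\}$ to an analytic function $\Pi_\infty$, and
\begin{equation}\label{limpower}
c(L+x)^{-c_2}\le\Pi_\infty(-x)\le C(L+x)^{-c_2},\qquad x>0.
\end{equation}
Moreover, for $x>0$ and $w=w_n-x/\ell_n$, the quantity $G_w(\phi_n)/S$ converges as $n\to\infty$. Its limit is $1+(c_2+o(1))/x$ as $x\to\infty$.
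\end{lemma}

\begin{proof}
Fix $x>0$ and let $w=w_n-x/\ell_n$. For large $n$, the number $\Lambda=\pi/\omega$ is real and at least $n+L$, and $\Lambda-n\to\tau:=L+x$. Step 2 of the preceding proof applies with $m=\Lambda$.

Put $\Delta_k=z_k^2+\eps$. By \eqref{normal}, $\Delta_{k+1}/\Delta_k=(1+z_kH)^2+\eps H^2$. Thus \eqref{expand} can be rewritten as
\begin{align}
\Phi_{k+1}-\Phi_k&=1+\frac{c_1}{2}\log\frac{\Delta_{k+1}}{\Delta_k}+\mathcal R_1(z_k,\eps),\label{tel1}\\
\log\frac{G_w(\phi_k)}{S}&=\frac{c_2}{2}\log\frac{\Delta_{k+1}}{\Delta_k}+\mathcal R_2(z_k,\eps).\label{tel2}
\end{align}
The functions $\mathcal R_i$ are continuous and $O(|z|^2+|\eps|)$. Hence
\begin{equation}\label{dom}
|\mathcal R_i(z_k,\eps)|\le C\min\{k,\Lambda-k\}^{-2},\qquad L\le k\le n .
\end{equation}
For fixed $k$, the point $z_k$ converges to its value at $\eps=0$. We show that the other end of the orbit also converges.

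By \eqref{boot}, every subsequence has a further subsequence along which $\Lambda-\Phi_{n-j}\to\Theta_j$ for all $j\ge0$, where
\begin{equation}\label{theta}
|\Theta_j-\tau-j|\le\sqrt{\tau+j}.
\end{equation}
By \eqref{fatou}, $z_{n-j}\to1/\Theta_j$ and $\Theta_{j-1}=\Theta_j-\Upsilon(1/\Theta_j,0)$. Sum \eqref{tel1} over $L\le k<n-j$. By \eqref{dom}, the sum of the remainders with $k\le\Lambda/2$ converges as $n\to\infty$, and the other remainders contribute $O(1/j)$. Therefore
\[
\Theta_j=\tau+j+c_1\log\Theta_j+c_3+O(1/j),
\]
where the real constant $c_3$ does not depend on the subsequence.

Let $(\Theta_j')$ be another subsequential limit. The last formula and \eqref{theta} give $\Theta_j-\Theta_j'\to0$. The map $\Theta\mapsto\Theta-\Upsilon(1/\Theta,0)$ has derivative $1+O(\Theta^{-2})$. It follows that $|\Theta_i-\Theta_i'|\le C|\Theta_j-\Theta_j'|$ for all $i<j$, so the two limits coincide. Hence $z_{n-j}\to1/\Theta_j$ along the full sequence.

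Now sum \eqref{tel2} over $L\le k<n$ and apply dominated convergence to each half of the sum. This shows that $\Pi_n(w)$ converges. Lemma~\ref{bounds} and Vitali's theorem extend the convergence to $\{\Re\xi<|\Im\xi|\}$, and \eqref{power} gives \eqref{limpower}. Finally, $\log(G_w(\phi_n)/S)$ converges to $c_2/\Theta_0+O(\Theta_0^{-2})$, and $\Theta_0\sim x$ as $x\to\infty$ by \eqref{theta}.
\end{proof}

\begin{theorem}\label{cycles}
Assume \textup{(A1)--(A3)}. There is a continuous function $h:(0,\infty)\to(0,\infty)$ such that
\[
\P(T_n>T)\sim\frac{S^n}{T}\,h\Big(\frac{2KT}{n^3}\Big)\exp\Big(-\gamma T-\frac{KT}{n^2}\Big),\qquad n\to\infty,
\]
uniformly for $T/n^3$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{proof}
Put $y=T/\ell_n$. For $a>0$, Laplace inversion and \eqref{mgf} give
\[
\int_0^1\P(T_n>T+at)\,dt=\frac{S^n}{2\pi i}\int_{\Re w=w_n}\Pi_n(w)\,e^{-wT}\,\frac{1-e^{-aw}}{aw^2}\,dw .
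\]
By Lemma~\ref{bounds}, we may deform the contour so that it leaves $w_n$ in the directions $e^{\pm i\pi/3}$ and continues vertically once $\Re w=\gamma+\delta'$. The vertical parts contribute $O(C^ne^{-(\gamma+\delta')T})$. This is $o(S^n\ell_n^{-1}e^{-w_nT})$, because $T\ge cn^3$.

On the slanted parts put $w=w_n+\xi/\ell_n$. After the factor $S^n\ell_n^{-1}e^{-w_nT}$ is removed, the integrand is bounded by $C\exp(C\sqrt{|\xi|}-y|\xi|/2)$. By Lemma~\ref{limit} and dominated convergence, the right-hand side above equals
\[
S^n\ell_n^{-1}e^{-w_nT}\Big(\frac{1-e^{-a\gamma}}{a\gamma}\,h_0(y)+o(1)\Big),\qquad h_0(y)=\frac{1}{2\pi i\gamma}\int_{\mathcal C}\Pi_\infty(\xi)e^{-\xi y}\,d\xi .
\]
Here $\mathcal C$ consists of the rays $\arg\xi=\pm\pi/3$, oriented upwards. Apply this at $T$ and at $T-a$, use the monotonicity of the tail, and let $a\downarrow0$. We obtain
\begin{equation}\label{llt}
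\P(T_n>T)=S^n\ell_n^{-1}e^{-w_nT}\big(h_0(y)+o(1)\big),
\end{equation}
locally uniformly in $y>0$. The function $h_0$ is nonnegative and real analytic. Since $w_nT=\gamma T+KT/n^2-Ly+o(1)$, the theorem follows with $h(y)=ye^{Ly}h_0(y)$, once we show that $h_0$ has no zeros.

First we show that $h_0$ is not identically zero. The measures
\[
\mathfrak m_n(dt)=S^{-n}\,\E\big[e^{w_nT_n};T_n/\ell_n\in dt\big]
\]
have Laplace transforms converging to $\Pi_\infty(-x)$. By the continuity theorem \citep[Section~XIII.1]{Fel}, they converge vaguely on $[0,\infty)$ to a measure with this transform. By \eqref{limpower}, the limit is nonzero and has no atom at zero. If $h_0$ vanished identically, summing \eqref{llt} over integer $T$ would give $\mathfrak m_n[y_1,y_2]\to0$ for all $0<y_1<y_2$. This is a contradiction.

Next, let $W_n$ be the duration of $n+1$ cycles of an independent system in which only the first cycle has switchover times. Then $\E e^{wW_n}=G_w(\phi_n)$. By \eqref{mgf}, $T_{n+1}$ has the same law as $T_n+W_n$. The measures
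\[
\mathfrak n_n(dt)=S^{-1}\,\E\big[e^{w_nW_n};W_n/\ell_n\in dt\big]
\]
have bounded total mass. By Lemma~\ref{limit}, they converge vaguely to a measure $\mathfrak n$ with Laplace transform $1+(c_2+o(1))/x$. This measure charges every interval $(0,a)$, since otherwise its transform would approach its limit exponentially fast.

Apply \eqref{llt} to both sides of
\[
\P(T_{n+1}>T)\ge\P(T_n>T-W_n,\ 0<W_n<T/2).
\]
Since $(w_n-w_{n+1})T\to y$, we get
\[
e^yh_0(y)\ge\int_{(0,y/2)}h_0(y-t)\,\mathfrak n(dt).
\]
The zeros of $h_0$ are isolated, so $h_0(y-t)>0$ for all small $t>0$. The integral is therefore positive, and $h_0(y)>0$.
\end{proof}

\subsection{Lifetime of the server}

Put $p_c=1-1/S$. For $p_c<p<1$ define
\[
b=-\log\big((1-p)S\big)>0,\qquad g=\frac{b\kappa}{\sigma},\qquad n_T=\Big(\frac{2KT}{b}\Big)^{1/3}.
\]
Note that $bn_T=(2\pi g)^{2/3}T^{1/3}$. The functions $u$ and $v_g$ are those of \eqref{orbit}.

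\begin{theorem}\label{main}
Consider the two-queue system described above, under \textup{(A1)--(A3)}, and let $p_c<p<1$. Then, as $T\to\infty$:
\begin{itemize}
\item[i)] there is a constant $C_*\in(0,\infty)$ such that
\[
\P(\zeta>T)\sim C_*\,T^{-5/6}\exp\Big(-\gamma T-\frac32(2\pi g)^{2/3}T^{1/3}\Big);
\]
\item[ii)] conditionally on $\zeta>T$, the variable $(N(T)-n_T)/\sqrt{n_T/(3b)}$ converges in distribution to the standard normal law;
\item[iii)] conditionally on $\zeta>T$, in probability,
\[
\sup_{0\le s\le1}\Big|\frac{U(Ts)}{\sigma T^{2/3}}-v_g(s)\Big|\to0,\qquad\sup_{0\le s\le1}\Big|\frac{2\pi N(Ts)}{n_T}-u(s)\Big|\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We start from
\begin{equation}\label{sum}
\P(\zeta>T)=\frac{p}{1-p}\sum_{n\ge1}(1-p)^n\,\P(T_n>T).
\end{equation}
For $w=\gamma$ all $\phi_k$ are at most $\theta$, so $\Pi_n(\gamma)\le1$. By Markov's inequality, the terms with $n>2n_T$ contribute $O(e^{-\gamma T-2bn_T})$. Markov's inequality at $w_n$, together with $\Pi_n(w_n)\le C$, bounds each term with $n<n_T/2$ by
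\[
C\exp\Big(-\gamma T-\frac{KT}{(n_T/2+L)^2}\Big)=\exp\big(-\gamma T-(2+o(1))bn_T\big).
\]
The finitely many $n$ not covered by Lemma~\ref{bounds} obey the same bound, because $T_n$ increases with $n$.

For $n_T/2\le n\le2n_T$, Theorem~\ref{cycles} gives, uniformly,
\[
(1-p)^n\,\P(T_n>T)\sim T^{-1}h(bn_T^3/n^3)\exp\big(-\gamma T-bn-KT/n^2\big).
\]
The function $bn+KT/n^2$ attains its minimum $\frac32bn_T$ at $n_T$. Its second derivative equals $3b/n_T$ there, and is at least $c/n_T$ on the whole range. Laplace's method proves i), with
\[
C_*=\frac{p}{1-p}\,h(b)\sqrt{\frac{2\pi}{3b}}\Big(\frac{2K}{b}\Big)^{1/6}.
\]
The terms of \eqref{sum} are proportional to $\P(M=n\mid\zeta>T)$. So the same calculation gives the normal limit in ii) for $M$ in place of $N(T)$. Given $\zeta>T$, which is the event $M>N(T)$, the difference $M-N(T)$ is geometric with parameter $p$. This proves ii).

We turn to iii). Let $A_l(t)$ be the work brought to queue $l$ by time $t$, and let $I(t)$ be the time spent switching. Put $Y(t)=A_1(t)+A_2(t)-t$, so that $U=Y+I$. Define $d\P^*=e^{\theta Y(T)+\gamma T}d\P$. Under $\P^*$ and up to time $T$, the processes $Y_l(t)=A_l(t)-\hat\rho_lt$ are centred L\'evy processes with exponential moments. Their sum is $Y$, which has variance $\sigma^2$ per unit time. The switchover times keep their law and remain independent of the inputs. For any event $\mathcal B$ determined by the system up to time $T$,
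\begin{equation}\label{tilt}
\P(\zeta>T,\ \mathcal B)=e^{-\gamma T}\,\E^*\big[(1-p)^{N(T)}e^{\theta I(T)-\theta U(T)};\mathcal B\big].
\end{equation}
If $N(T)=k$, then $I(T)$ is at most the total switchover time of the first $k+1$ cycles. Hence, for every real $x$,
\begin{equation}\label{cond}
\E^*\big[(1-p)^{N(T)}e^{\theta I(T)};\,N(T)\ge x\,\big|\,A_1,A_2\big]\le\sum_{k\ge x}(1-p)^kS^{k+1}\le Ce^{-bx}.
\end{equation}
The same argument shows that $\E^*[(1-p)^{N(T)}e^{\theta'I(T)}]\le C$ for some $\theta'>\theta$.

Let $\mathcal G$ be the event that $\max\{I(T),U(T)\}\le\sqrt T$ and that
\[
|Y_l(t)|\le T^{0.7},\qquad|Y_l(t)-Y_l(t')|\le T^{0.6}
\]
for $l=1,2$ and all $t,t'\in[0,T]$ with $|t-t'|\le T^{3/4}$. By the preceding bounds, failure of the first condition contributes $O(e^{-c\sqrt T})$ to the expectation in \eqref{tilt}. By the exponential maximal inequality, the two displayed conditions fail with $\P^*$-probabilities $O(e^{-cT^{0.4}})$ and $O(e^{-cT^{0.45}})$. They depend only on the inputs, so \eqref{cond} with $x=0$ bounds their contributions by the same quantities. In view of i), $\P(\mathcal G\mid\zeta>T)\to1$.

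On $\mathcal G$ we have $U\le3T^{0.7}$ on $[0,T]$. Consider a stage for queue $l$ that starts at time $t$, when all the work is in that queue. Suppose that it is still running at time $t+x\le T$, where $x\le T^{3/4}$. The work in queue $l$ is then $U(t)-(1-\hat\rho_l)x+O(T^{0.6})$, and it is nonnegative. So the part of the stage within $[0,T]$ has length at most
\[
\frac{U(t)+CT^{0.6}}{1-\hat\rho_l}=O(T^{0.7}).
\]
It follows that $U$ varies by $O(T^{0.6})$ on the part of any cycle within $[0,T]$. Since $(1-\hat\rho_1)^{-1}+(1-\hat\rho_2)^{-1}=1/\kappa$, that part has length at most $(U(t')+CT^{0.6})/\kappa$ for each of its points $t'$. Thus, on $\mathcal G$,
\begin{equation}\label{count}
N(t_2)-N(t_1)+1\ge\kappa\int_{t_1}^{t_2}\frac{dt}{U(t)+CT^{0.6}},\qquad0\le t_1\le t_2\le T .
\end{equation}

Put $y_T(s)=Y(Ts)/(\sigma T^{2/3})$ and $\delta_T=CT^{-1/15}$ with $C$ large. On $\mathcal G$ we have $\inf y_T>-\delta_T$, $y_T(1)\le\delta_T$ and, by \eqref{count},
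\[
bN(T)\ge gT^{1/3}\int_0^1\frac{ds}{y_T(s)+\delta_T}-b .
\]
The right-hand side depends only on the inputs. Apply \eqref{tilt}, \eqref{cond} and Lemma~\ref{shape}, the last to $Y/\sigma$ under $\P^*$. For every $r>0$ this gives
\[
\P\big(\zeta>T,\ \mathcal G,\ \|y_T-v_g\|>r\big)\le\exp\Big(-\gamma T-\Big[\frac32(2\pi g)^{2/3}+\frac{r^2}{8}+o(1)\Big]T^{1/3}\Big).
\]
Since $0\le U-Y\le\sqrt T$ on $\mathcal G$, comparison with i) proves the first limit in iii).

Finally, insert this limit into \eqref{count} for the intervals $[0,Ts]$ and $[Ts,T]$. By \eqref{kepler} and the identity $\kappa T^{1/3}/(\sigma R)=n_T$,
\[
\frac{N(Ts)}{n_T}\ge\frac{u(s)}{2\pi}-o(1),\qquad\frac{N(T)-N(Ts)}{n_T}\ge1-\frac{u(s)}{2\pi}-o(1),
\]
where the errors tend to zero in conditional probability. By ii), the two left-hand sides have a sum tending to one. Hence $2\pi N(Ts)/n_T\to u(s)$ for each $s$. The convergence is uniform, because $N$ is nondecreasing and $u$ is continuous.
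\end{proof}

\begin{remark}
The threshold $p_c$ is sharp. Let $\phi_*\in(0,\theta)$ and $w=-\psi(\phi_*)$. The increasing convex map $F_w$ fixes $\phi_*$, with derivative $a_1'a_2'/((1-a_1')(1-a_2'))<1$ there. Hence $\phi_k\uparrow\phi_*$ and $G_w(\phi_k)\to\E e^{\phi_*(s_1+s_2)}$. For $p<p_c$, let $\theta_p\in(0,\theta)$ solve $(1-p)\E e^{\theta_p(s_1+s_2)}=1$. By \eqref{mgf} and the ratio test, $\E e^{w\zeta}$ is finite for $w<-\psi(\theta_p)$ and infinite for $w>-\psi(\theta_p)$. The decay rate $-\psi(\theta_p)$ increases strictly to $\gamma$ as $p\uparrow p_c$.
\end{remark}

\begin{remark}
Take $\lambda_1=\lambda_2=\rho/2$, exponential service times with mean one, and a constant total switchover time $\bar s>0$. Then
\[
\gamma=(1-\sqrt\rho)^2,\qquad\sigma^2=2/\sqrt\rho,\qquad\kappa=\tfrac14,\qquad p_c=1-e^{-\bar s(1-\sqrt\rho)} .
\]
For $\rho=0.81$ and $\bar s=0.1$, the threshold is below $0.01$. Any fixed $p$ is above the threshold once the load is close enough to one.
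\end{remark}

\begin{remark}
Unlike the constant in Theorem~\ref{difftail}, the constant $C_*$ is given only through the limit $\Pi_\infty$. We have not determined the exact tail or the conditioned path for $p\le p_c$. The proof of Theorem~\ref{cycles} uses Poisson arrivals, and does not cover the general renewal arrivals allowed by \citet{CPR}.
\end{remark}

\end{document}
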